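# The Switch Distribution Catches Up at Every Sample Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** The switch distribution selects the true model consistently, and it predicts at the minimax rate when risks are summed over all sample sizes. Its risk at a single sample size had been bounded only for two nested models. We bound this risk for growing lists of models, nested or not, by rerouting runs at the silent states of the hidden Markov model that computes the distribution. For estimators whose losses concentrate, the risk at sample size $n$ is within a constant factor of the risk of the best model, plus a fluctuation term and $(\ln n)/n$. A heavier-tailed prior reduces the last term to $(\ln\ln n)/n$, an order that no strongly consistent selection method can improve. In the Gaussian sequence model with a polynomial nonparametric rate, the constant factor tends to one.

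## 1 Introduction

A statistician who chooses between models usually has two hopes. If one of the models is correct, she would like to find it. Whether or not one is correct, she would like to predict about as well as the best of them. BIC serves the first purpose and AIC the second, and Yang [12] proved that no method serves both perfectly. This is the AIC–BIC dilemma.

We work in the following setting. Outcomes $x_1,x_2,\ldots$ arrive in order, and $x_t$ has true conditional density $p^*_t$ given the past. Each model $k=1,2,\ldots$ comes with an estimator, or *expert*, which predicts $x_t$ by a density $p_{k,t}$. Its loss is the Kullback–Leibler divergence $\ell_{k,t}=D(p_t^*\|p_{k,t})$. After $n$ outcomes we assign weights $q_n(k)$ to the experts, and we study
$$\operatorname{Risk}_n:=E\sum_k q_n(k)\,\ell_{k,n+1}.$$
This is the risk of an expert drawn from $q_n$. By convexity it also bounds the risk of the averaged prediction $\sum_kq_n(k)p_{k,n+1}$.

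The *switch distribution* of Van Erven, Grünwald and De Rooij [2] obtains the weights from a prior on sequences of experts. They showed that it is consistent, and that in nonparametric problems its *cumulative* risk grows at the minimax rate. The dilemma, however, concerns the risk at the sample size one actually has, and a cumulative bound does not control this. (Grünwald and Kotłowski [6] raise the same issue for log-loss predictors in general.) Averaging past predictions removes the difficulty, but yields a different estimator.

Does the switch distribution itself attain the optimal rate at every sample size? To our knowledge, the only result is by Van der Pas and Grünwald [9]. They consider two nested exponential families and one switch, from the smaller to the larger, and obtain risk $O((\ln\ln n)/n)$. This partly confirmed a conjecture of Lauritzen and Cavanaugh that switching resembles the Hannan–Quinn criterion. Longer lists of models, and with them the nonparametric problems for which the method was designed, remained open. Other criteria that bridge AIC and BIC [1, 8] have asymptotic guarantees for a fixed true distribution, and do not address this question.

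We answer it affirmatively. Our tool is the idea of Koolen and De Rooij [7] that a prior on expert sequences is best viewed as a hidden Markov model (HMM) with silent states. They use silent states to save computation, and set the statistical application aside. We use them as places where a run can be cut and given a different ending. Every run that ends in a poor expert is compared with runs that share its beginning and end better.

### Overview

Section 2 describes the HMM. Section 3 states our assumption on the experts and verifies it for Gaussian sequences and histograms. Section 4 proves the main risk bound. Section 5 treats nested Gaussian models, where the switch distribution turns out to be asymptotically efficient as well as consistent, and gives a lower bound on the additive term.

## 2 The Switch HMM

**Notation.** We write $E_t$ for expectation given $x^t=x_1,\ldots,x_t$ under the true distribution. Put
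$$Z_{k,t}=\frac{p_{k,t}(x_t)}{p_t^*(x_t)},\qquad Z_k(s,t)=\prod_{s<i\le t}Z_{k,i},$$
and assume that these ratios are almost surely positive. Let $\bar Z(s,t)$ be the corresponding ratio for the predictions of the switch distribution. Both products are supermartingales in $t$. We often use Ville's inequality: a nonnegative supermartingale that starts at $1$ ever reaches $z$ with probability at most $1/z$.

**States.** At time $t$ the experts $1,\ldots,K_t$ are available, where $K_t$ is nondecreasing. Let $w(k)=1/(k(k+1))$, and let $w_t$ be $w$ conditioned on $k\le K_t$. For available experts, $w\le w_t\le 2w$.

We use the switch HMM of [7], with its three silent states per time step merged into one. It starts in the silent state $\langle\mathsf p,0\rangle$ and moves as follows.

| From | To | Probability |
|---|---|---|
| $\langle\mathsf p,t\rangle$ | $\langle\mathsf u,k,t+1\rangle$ | $w_{t+1}(k)/2$ |
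| $\langle\mathsf p,t\rangle$ | $\langle\mathsf s,k,t+1\rangle$ | $w_{t+1}(k)/2$ |
| $\langle\mathsf u,k,t\rangle$ | $\langle\mathsf p,t\rangle$ | $\sigma_t$ |
| $\langle\mathsf u,k,t\rangle$ | $\langle\mathsf u,k,t+1\rangle$ | $1-\sigma_t$ |
| $\langle\mathsf s,k,t\rangle$ | $\langle\mathsf s,k,t+1\rangle$ | $1$ |

Both the *unstable* state $\langle\mathsf u,k,t\rangle$ and the *stable* state $\langle\mathsf s,k,t\rangle$ use expert $\xi_t=k$ to predict $x_t$. A visit to $\langle\mathsf p,t\rangle$ is a *switch at time $t$*. Write $P_{\rm sw}$ for the joint distribution of runs and outcomes. The weights are
$$q_t(k)=P_{\rm sw}(\xi_{t+1}=k\mid x^t).$$
The forward algorithm updates them in $O(K_{t+1})$ operations per outcome.

**Switching times.** Let $G(t)=\prod_{i\le t}(1-\sigma_i)$ and $\pi(t)=G(t-1)\sigma_t$. We consider two priors, each with an associated overhead $c_n$:

- the *standard prior* of [7], with $G(t)=1/(t+1)$ and $c_n=\ln n$;
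- the *heavy prior*, with $G(t)=1/\ln(t+e)$ and $c_n=\ln\ln n$.

Throughout, $n\ge16$, $m=\lceil n/4\rceil$ and $\nu=c_n/\ln n\le1$. Direct calculation gives an absolute constant $C_0$ such that, for both priors and $m\le t\le n$,
$$\sigma_t\le\sigma:=\frac{C_0\nu}{n},\qquad \pi(t)\ge\frac{e^{-2c_n}}{C_0n},\qquad \frac{G(n)}{G(m-1)}\ge\frac15. \tag{1}$$

**Lemma 1.** *Let $a_s$ be the posterior probability, given $x^s$, of a switch at time $s$. For $m\le s\le t\le n$:*

*(a) $\pi(s)/2\le a_s\le\sigma_s$.*

*(b) $\bar Z(s,t)\ge\frac15\sum_kP_{\rm sw}(\xi_s=k\mid x^s)\,Z_k(s,t)$. The same holds with the weights $q_s(k)$.*

*(c) $\bar Z(s,t)\ge\frac{w(k)}2\sum_{i=s}^ta_i\,\bar Z(s,i)\,Z_k(i,t)$ for every $k\le K_m$.*

*Proof.* The upper bound in (a) is immediate. For the lower bound, take a run that is stable at time $s$. It has a twin that chose the unstable state at its last switch and has not switched since. The twin produces the same experts, and its prior probability is at least $G(s-1)$ times as large. So the unstable states have posterior mass at least $G(s-1)/2$. Multiply by $\sigma_s$.

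For (b), retain only the runs that do not switch again before outcome $t$, and use (1). For (c), retain the runs that stabilise on expert $k$ at time $i$. These sets are disjoint for different $i$. ∎

## 3 Regular Experts

An expert could be perfect on the first $n$ outcomes and useless on the next, so a bound on $\operatorname{Risk}_n$ requires an assumption. Ours says that, over the last three quarters of the sample, expert $k$ has loss of order $R_k/n$, up to a common random fluctuation. It does not require independent outcomes or nested models. The algorithm does not know the numbers $R_k$.

**Definition 2.** Let $B\ge2$ be an integer and let $v\ge1$. The experts are *$(B,v)$-regular at $n$*, with deterministic *profile* $(R_k)_{k\le K_{n+1}}$, if $k^{1/B}\le R_k\le Bn$ and there is a random variable $U\ge0$ with the following properties. First,
$$\Pr(U>zv)\le Be^{-\sqrt z}\qquad(z\ge1).$$
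Second, for all $k\le K_{n+1}$, $m<t\le n+1$ and $\lambda\ge1$,
$$n\ln E_{t-1}Z_{k,t}^{1/2}\le-R_k/B+U,\qquad n\ln E_{t-1}Z_{k,t}^{-\lambda}\le B^\lambda(R_k+U). \tag{2}$$

The first inequality in (2) bounds the loss from below and the second bounds it from above. In particular, Jensen's inequality gives
$$n\ell_{k,t}\le B(R_k+U). \tag{3}$$

### 3.1 Examples

In both examples, $C$ denotes constants that depend only on $M$.

**Example 3.1.1 (Gaussian sequences).** Each outcome is $\theta\in\ell^2$, with $\|\theta\|\le M$, plus independent standard normal noise in every coordinate. Model $k$ states that $\theta_j=0$ for $j>k$. Expert $k$ is its Bayesian predictor, with independent standard normal priors on $\theta_1,\ldots,\theta_k$. Take $K_t=t$. We show regularity with
$$R_k=k+n\sum_{j>k}\theta_j^2$$
and with $B,v$ depending only on $M$.

Suppose a coordinate is predicted by a normal density with error $d$ in the mean and variance $1+\rho$, where $0\le\rho\le1$. For $\alpha>0$, a Gaussian integral shows that its contribution to $\ln E_{t-1}Z_{k,t}^{1-\alpha}$ is
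$$\frac{\alpha(\alpha-1)d^2}{2(1+\alpha\rho)}+\frac\alpha2\ln(1+\rho)-\frac12\ln(1+\alpha\rho).$$
This is at most $-(d^2+\rho^2)/36$ for $\alpha=1/2$, and at most $\alpha^2(d^2+\rho^2)/2$ for $\alpha\ge2$.

Let $W_t$ be the sum of the first $t$ noise vectors. Summing $d^2+\rho^2$ over the coordinates gives
$$\Delta_{k,t}=\sum_{j>k}\theta_j^2+\frac1{t^2}\sum_{j\le k}\big((W_{t-1,j}-\theta_j)^2+1\big).$$
It suffices to show that $R_k/C-U\le n\Delta_{k,t}\le CR_k+U$, where $U$ has an exponential tail. This follows if $X_{k,t}=\sum_{j\le k}W_{t,j}^2/n$ lies between $k/32-z$ and $Ck+z$ for all $k$ and all $m\le t\le n$, except with probability $Ce^{-z/C}$.

For the upper bound, the variables $\max_{t\le n}W_{t,j}^2/n$ are independent and have exponential tails. For the lower bound, project the first $k$ coordinates of $W_t$ on their direction at time $m$. This gives $X_{k,t}\ge X_{k,m}/2-g_k^2$, where $\sqrt n\,g_k$ is the maximal displacement of a one-dimensional Gaussian walk of at most $n$ steps. Here $X_{k,m}$ is $m/n$ times a $\chi^2_k$ variable, and $\Pr(g_k^2>z)\le2e^{-z/2}$. By Chernoff bounds, either inequality fails for a given $k$ with probability at most $Ce^{-(k+z)/C}$. Now sum over $k$. ◇

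**Example 3.1.2 (Histograms).** The outcomes are independent with density $p^*$ on $[0,1]$, where $1/M\le p^*\le M$. Expert $k$ is the histogram with $k$ equal bins and one added to each count. Take $K_t=\lceil\sqrt t\,\rceil$. Let $\bar p_k$ be $p^*$ averaged over the bins. We show regularity with
$$R_k=k+n\|p^*-\bar p_k\|_2^2,\qquad v=C\ln^2n.$$

We use Talagrand's inequality [11] in the following form. Let $V$ be the norm of a sum of $s$ i.i.d. centred vectors, each with norm at most $b$ and variance at most $M$ in every direction. Then, except with probability $Ce^{-z}$,
$$|V-EV|\le C\big(\sqrt{(sM+b\,EV)z}+bz\big).$$
Apply this with $s=t-1$ to the vectors $k\mathbf 1_{\mathrm{bin}(x_i)}-\bar p_k$. Here $b=2\sqrt k$, $s(k-M)\le EV^2\le sk$ and $k\le C\sqrt s$. So for $z\ge1$ we have $|V/\sqrt s-\sqrt k|\le Cz$, except with probability $Ce^{-z}$.

The quantity $(s+k)\|p_{k,t}-\bar p_k\|_2$ differs from $V$ by at most $Ck$. Pythagoras' theorem and a union bound over $k$ and $t$ therefore give
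$$R_k/C-U\le n\|p_{k,t}-p^*\|_2^2\le CR_k+U,$$
where $U$ has the required tail.

Except with probability $Cn^3e^{-\sqrt n/C}$, every bin count is within a factor two of its mean. Then $1/C\le p_{k,t}/p^*\le C$, and (2) follows by a second-order expansion in $Z_{k,t}-1$. On the exceptional event take $U=Cn\ln n$. This suffices because $p^*/p_{k,t}\le Cn$, and it preserves the tail condition. ◇

## 4 A Risk Bound

In this section, $C$ denotes constants that depend only on $B$. We do not optimise them.

**Theorem 3.** *Suppose the experts are $(B,v)$-regular at $n$, and put $R=\min_{k\le K_m}R_k+c_n+v$. For both priors,*
$$\operatorname{Risk}_n\le CR/n.$$
*Moreover, there is $y_0\ge1$, depending only on $B$, such that*
$$E\sum_{k:\,R_k\ge y_0R}q_n(k)R_k\le C\big(c_n+v+\sqrt R\,\big). \tag{4}$$

For histograms this gives the minimax rate $n^{-2\alpha/(2\alpha+1)}$ on Hölder classes of unknown exponent $\alpha\in[1/2,1]$. For Gaussian sequences it gives the same rate on Sobolev balls of every smoothness $\alpha>0$. With the heavy prior we obtain, uniformly over $\|\theta\|\le M$ and with a constant depending on $M$,
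$$\operatorname{Risk}_n\le C\min_k\Big\{\sum_{j>k}\theta_j^2+\frac{k+\ln\ln n}n\Big\}. \tag{5}$$
(A minimiser above $n/4$ may be replaced by $k=1$ at the cost of a constant.) The Hannan–Quinn penalty charges $\ln\ln n$ for each parameter. In (5) it is charged once.

The difficulty is that a run may have switched very recently. Its last expert has then been tested on only a few outcomes, and a succession of lucky switches could carry weight to ever worse experts. Allowing switches only at sparse times does not help. At such a time, the argument for Lemma 1(a) gives $q_t(1)\ge\pi(t)/4$, however poor expert 1 may be.

We handle recent switches by a dichotomy. If a run has recently moved to a much worse expert, we compare it with the run that stayed. If not, it has made many switches among poor experts or spent a long time with them, and we compare it with runs that switch to the best expert. This resembles Peierls' argument in statistical physics. Bounding the numerator of a posterior in expectation and its denominator in probability is standard in Bayesian asymptotics [4].

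We first establish two lemmas.

**Lemma 4.** *Let $(M_t)_{t\ge m}$ be a nonnegative supermartingale with $M_m=1$, and let $h,z>0$. The probability that $M_s\ge e^{-h}$ and $M_t\ge zM_s$ for some $s\le t$ is at most $e(h+1)/z$.*

*Proof.* For $i=0,\ldots,\lfloor h\rfloor$, let $T_i$ be the first time that $M\le e^{-i}$. Given such $s$ and $t$, choose $i$ with $e^{-i-1}<M_s\le e^{-i}$, or $i=0$ if $M_s>1$. Then $T_i\le t$ and $M_t\ge ze^{-i-1}$. For each $i$ this has probability at most $e/z$, by Ville's inequality from time $T_i$. ∎

**Lemma 5.** *For $m\le s\le n$, let $b_s>0$ be a function of $x^s$, and let $V_s\ge0$ satisfy $E_sV_s\le\varepsilon$. Then*
$$E\,\frac{\sum_sb_sV_s}{\sum_sb_s}\le\varepsilon\Big(1+\ln E\sum_s\frac{b_s}{b_m}\Big).$$

*Proof.* Put $F_s=\sum_{i=m}^sb_i$. The left side is at most $\sum_sE[b_sV_s/F_s]\le\varepsilon E\sum_sb_s/F_s$. The first term of the last sum is $1$, and the others satisfy $b_s/F_s\le\ln(F_s/F_{s-1})$. Telescope and apply Jensen's inequality. ∎

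*Proof of Theorem 3.* The risk bound follows from (3), (4) and $EU\le Cv$. It remains to prove (4).

**Parameters.** Fix $y\ge y_0$, put $L=yR$, and let $H=\{k:L\le R_k<2L\}$. We will bound $Eq_n(H)$. Set
$$A=2B+4,\qquad J=8B+16,\qquad \Gamma=y^{1/(J+2)},$$
$$L_j=L\Gamma^{-j},\qquad N_k=\max(R_k,L).$$
Call expert $k$ *poor* if $R_k\ge L_J=\Gamma^2R$. Define $\lambda$ by $B^\lambda=\sqrt\Gamma$, and put
$$D=e^{A/2}L^{4AB/\lambda}\le CR^{C/\ln y}. \tag{6}$$
The constants $C$ in the proof of (4) do not depend on $y_0$, which we take sufficiently large. In particular $\Gamma\ge2B$, $1\le\lambda\le\sqrt\Gamma$ and $D\le CR^{1/8}$.

**A good event.** Let $I_t$ indicate that (2) holds at time $t$, for all $k$ and for the exponents $1/2$, $-1$ and $-\lambda$, with $\Gamma R$ in place of $U$. This is a function of $x^{t-1}$. Let $\mathcal E$ be the event that $I_t=1$ for $m<t\le n$ and that, for all $k$ and $m\le s\le t\le n$,
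$$N_k^{-A/\lambda}e^{-\kappa_k(t-s)}\le Z_k(s,t)\le N_k^A,\qquad \kappa_k=\frac{2\sqrt\Gamma\max(R_k,\Gamma R)}n. \tag{7}$$
We claim that
$$\Pr(\mathcal E^c)\le\Pr(U>\Gamma R)+CL^{-2}. \tag{8}$$

On $\{U\le\Gamma R\}$ all $I_t$ equal one. Fix $k$. We bound the failure probability of (7) within this event in three steps.

1. Apply Ville's inequality to $\prod_tI_tZ_{k,t}^{-1}e^{-2BN_k/n}$. Except with probability $e^{-N_k}$, we get $Z_k(m,s)\ge e^{-(2B+1)N_k}$ for all $s$.
2. Lemma 4, applied to $Z_k(m,\cdot)$, now gives the upper bound in (7), except with further probability $CN_k^{1-A}$.
3. Given that upper bound, the supermartingale $\prod_tI_tZ_{k,t}^{-\lambda}e^{-\kappa_k}$ stays above $e^{-CN_k^2}$. Lemma 4 gives the lower bound in (7), except with further probability $CN_k^{2-A}$.

Since $k\le N_k^B$, the total is at most $CN_k^{-2B-2}\le Ck^{-2}L^{-2}$. Summing over $k$ proves (8).

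**Segments.** For poor $k$, put $\beta_k=4\min(R_k,L)/(n\sqrt\Gamma)$ and
$$Y_k(s,t)=e^{\beta_k(t-s)}Z_k(s,t)\,\mathbf 1\{Z_k(s,t)\le N_k^A\}\prod_{s<i\le t}I_i.$$
On $\mathcal E$ the indicators have no effect. Write $\tau=t-s$. Using $E_sZ_k(s,t)\le1$ and the first inequality in (2),
$$E_sY_k(s,t)\le e^{\beta_k\tau}\min\big\{1,\;N_k^{A/2}e^{-\tau R_k/(2Bn)}\big\}.$$
Now use $\min(1,z)\le z^\eta$ with $\eta=2Bn\beta_k/R_k+1/\ln N_k$, which is at most one for large $y_0$. Since $\min(R_k,L)\ln N_k\le R_k\ln L$, we have $N_k^{A\eta/2}\le D$. Hence
$$E_sY_k(s,t)\le D\exp\Big(-\frac{\tau R_k}{2Bn\ln N_k}\Big).$$
Let $S_k$ be the sum of the right side over $\tau\ge0$. Then
$$S_k\le\frac{CDn\ln N_k}{R_k},\qquad 2\sigma S_k\le\nu R_k^{-1/2}\le1. \tag{9}$$
The first bound uses $R_k\le Bn$. The second holds for large $y_0$, because $D\le CR_k^{1/8}$, $N_k\le R_k^{J+2}$ and $R_k\ge\Gamma^2$.

For poor experts $k_j,\ldots,k_0$, used in this order from time $s$ onwards, define
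$$T_s(k_j,\ldots,k_0)=\sum_{s=s_j<\cdots<s_0\le n}\ \prod_{i=0}^jY_{k_i}(s_i,s_{i-1}),\qquad s_{-1}=n.$$
Taking conditional expectations from the last segment backwards gives
$$\sum_{s=m}^nET_s\le\prod_{i\le j}S_{k_i},\qquad E_sT_s\le D\prod_{i<j}S_{k_i}. \tag{10}$$

**Three types of run.** Consider a run with $\xi_{n+1}\in H$. Let $s_0>\cdots>s_{r-1}$ be its switching times in $[m,n]$. Let $k_i$ be the expert chosen at $s_i$, and let $k_r=\xi_m$. Thus $k_0\in H$. The run has

- *type 1* if $R_{k_j}<L_j$ for some $j\le\min(r,J)$;
- *type 2* if it is not of type 1 and $r>J$;
- *type 3* otherwise.

In bounding prior probabilities, each switch contributes at most $\sigma$, and each choice of an expert $k$ at most $2w(k)$.

**Type 1.** Fix the least index $j$, which satisfies $j\ge1$, and the time $s=s_{j-1}$. Let $Q=P_{\rm sw}(R_{\xi_s}<L_j\mid x^s)$. On $\mathcal E$, Lemma 1(b) and (7) give
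$$\bar Z(s,n)\ge\frac Q{5D}\exp\big(-2\sqrt\Gamma L_j(n-s)/n\big).$$
The experts $k_{j-1},\ldots,k_0$ all have profile at least $\Gamma L_j$, so $\beta_{k_i}\ge2\sqrt\Gamma L_j/n$. The factor $Q$ also occurs in the numerator of the posterior, and cancels. On $\mathcal E$, these runs therefore have posterior probability at most
$$5D\sum_{k_{j-1},\ldots,k_0}\Big(\prod_{i<j}2\sigma w(k_i)\Big)T_s(k_{j-1},\ldots,k_0),$$
where all experts are poor and $k_0\in H$.

Sum over $s$ and $j$ and apply (10). Use the first bound of (9) for $k_0$ and the second for the other experts. The expected contribution of type 1 on $\mathcal E$ is at most
$$CD^2\nu\,w(H)\frac{\ln L}L. \tag{11}$$

**Comparison with the best expert.** Let $k^*$ attain the minimum in the definition of $R$. Then $w(k^*)\ge L^{-2B}/2$. Put
$$\beta=2\Gamma^{3/2}R/n,\qquad b_s=a_s\bar Z(m,s)e^{-\beta(n-s)}.$$
Note that $\beta=\kappa_{k^*}$, and that $\beta_k\ge2\beta$ for every poor $k$. On $\mathcal E$, Lemma 1(c) and (7) give
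$$\bar Z(m,n)\ge\frac1{4DL^{2B}}\sum_{s=m}^nb_s.$$
Also $E\sum_sb_s/b_m\le2ne^{\beta n}/\pi(m)$, and $\beta n\le2L$.

Define the *mass* of a set of runs as its posterior probability given $x^n$, multiplied by $\bar Z(m,n)$. Suppose that on $\mathcal E$ this mass is at most $\sum_sb_sV_s$, where $V_s\ge0$ and $E_sV_s\le\varepsilon$. By Lemma 5, the expected posterior probability of the set on $\mathcal E$ is then at most
$$CDL^{2B}(\ln n+L)\,\varepsilon. \tag{12}$$

**Type 2.** Cut the run at $s=s_J$. On $\mathcal E$ the mass is at most $\sum_sb_sV_s$, where
$$V_s=\sum_{k_J,\ldots,k_0:\ R_{k_i}\ge L_i}2w(k_J)\Big(\prod_{i<J}2\sigma w(k_i)\Big)T_s(k_J,\ldots,k_0).$$
Since $L_i\ge L^{1-i/(J+2)}$, we have $\prod_{i<J}L_i\ge L^{J/2}$. So (9) and (10) give $E_sV_s\le2D\nu L^{-J/4}$. Furthermore $\nu(\ln n+L)\le2L$ and $D^2\le CL$. Thus (12) is at most $CL^{2B+2-J/4}=CL^{-2}$.

**Type 3.** These runs use only poor experts from time $m$ onwards, and switch at most $J$ times. We may cut them at any integer $s\in[m,3n/4]$. On $\mathcal E$ their mass is at most $\bar Z(m,s)e^{-2\beta(n-s)}V'_s$, where
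$$V'_s=\sum_{j=0}^J\ \sum_{k_j,\ldots,k_0\text{ poor}}q_s(k_j)\Big(\prod_{i<j}2\sigma w(k_i)\Big)T_s(k_j,\ldots,k_0).$$
By (9) and (10), $E_sV'_s\le(J+1)D$.

There are at least $n/4$ choices of $s$. Average over them, and use $1/a_s\le Cne^{2c_n}$. The mass is then at most
$$Ce^{2c_n-\beta n/4}\sum_{m\le s\le3n/4}b_sV'_s.$$
Since $\ln n\le e^{c_n}$ and $c_n\le R$, the bound (12) is at most
$$CL^{2B+2}\exp\big(3R-\Gamma^{3/2}R/2\big)\le CL^{2B+2}e^{-\Gamma R}\le CL^{-2}.$$
The last step uses $\Gamma R\ge L^{1/(J+2)}$.

**Summation.** We may assume $L\le Bn$, since otherwise $H$ is empty. If $y\ge R$, then $D\le C$ by (6). If $y<R$, then $D^2\ln L\le CR^{1/4}\ln R$. In both cases $\nu D^2\ln L\le C(c_n+\sqrt R)$. Moreover,
$$\Pr(U>\Gamma R)\le C(\Gamma R/v)^{-2(J+2)}\le\frac{Cv}{y^2R}.$$
Combining (8), (11) and the bounds for types 2 and 3,
$$E\sum_{k\in H}q_n(k)R_k\le Cw(H)\big(c_n+\sqrt R\,\big)+\frac{Cv}y.$$
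Summing over $y=y_0,2y_0,4y_0,\ldots$ proves (4). ∎

## 5 Nested Models

We now return to the Gaussian models of Example 3.1.1.

### 5.1 Efficiency

The classical guarantee for AIC is asymptotic efficiency: the ratio of its risk to that of the best model tends to one [10]. We prove the same upper bound for the switch distribution. A separate argument is needed, because a posterior over misspecified experts need not concentrate on the best of them [5].

**Theorem 6.** *Fix $M$ and $0<\gamma<1/2$. For both priors,*
$$\operatorname{Risk}_n\le(1+o(1))\min_kE\ell_{k,n+1},$$
*uniformly over all $\theta$ with $\|\theta\|\le M$ and $n^\gamma\le\min_kR_k\le n^{1-\gamma}$.*

*Proof.* Let $R^\circ=R_{k^*}=\min_kR_k$, and put $\mu=R^\circ/(2n)$ and $h_k=R_k/R^\circ$. Call expert $k$ *moderate* if $h_k\le y_1:=4y_0$. For $n/2\le s\le n$, the profiles at $s$ and at $n$ differ by at most a factor two. So (4), applied at sample size $s$, gives
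$$E\sum_{k\text{ not moderate}}q_s(k)h_k=O(n^{-\gamma/2}). \tag{13}$$

Consider a time $t=n+o(n)$. Each coordinate $j\le k$ contributes an independent term to $\ell_{k,t}$, with mean $(1+o(1))/(2n)$ and variance $O(n^{-2})$. Every other coordinate contributes $\theta_j^2/2$. Hence $\min_kE\ell_{k,n+1}=(1+o(1))\mu$. Moderate experts have $k\le y_1R^\circ$, so Doob's $L^2$ inequality in $k$ gives
$$E\max_{k\text{ moderate}}|\ell_{k,t}-h_k\mu|=O(\sqrt{R^\circ}/n)+o(\mu)=o(\mu). \tag{14}$$

**A short window.** Fix $0<\delta<1$ and set
$$\varepsilon=\gamma/6,\qquad\delta'=\varepsilon\delta/8,\qquad\tau=\lceil1/\mu\rceil\,\lceil7(\ln n)/\delta\rceil,\qquad t_0=n-\lceil y_1/\delta'\rceil\tau.$$
The window $[t_0,n]$ has length $O((\ln n)/\mu)=o(n)$. Its *grid times* are those whose distance to $n$ is a multiple of $\lceil1/\mu\rceil$. There are $O(\ln n)$ of them. With probability $1-o(1)$, the following hold throughout the window:

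(i) at each grid time, the moderate experts have weight at least $3/4$;

(ii) $\bar Z(g,s)\le n^\varepsilon$ for each grid time $g$ and each $s\ge g$;

(iii) $|\ln Z_k(s,t)+h_k\mu(t-s)|\le\varepsilon\ln n$ for all moderate $k$ and all $s\le t$.

Statement (i) follows from (13) and Markov's inequality, and (ii) from Ville's inequality.

For (iii), consider the martingales $M_k(s)=\sum_{t_0<t\le s}(\ln Z_{k,t}+\ell_{k,t})$. The difference $M_j-M_{j-1}$ depends only on coordinate $j$, and its final variance is $O((n-t_0)(\theta_j^2+1/n))$. Let $k_-$ and $k_+$ be the smallest and largest moderate experts. The final variances of $M_{k_-}$ and of the independent differences with $k_-<j\le k_+$ sum to $O(\ln n)$. Doob's inequality, applied in $s$ and then in $k$, gives
$$E\max_{s,\;k_-\le k\le k_+}M_k(s)^2=O(\ln n).$$
By (14), replacing each $\ell_{k,t}$ by $h_k\mu$ causes a further expected maximal error of $o(\ln n)$. This proves (iii).

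**Lowering the threshold.** Assume (i)–(iii), and let $n$ be large. We prove the following by induction on $i$, for as long as $h:=y_1-i\delta'\ge1+\delta$:

> At every grid time $t\ge t_0+i\tau$, the moderate experts with $h_k>h$ have total weight at most $n^{-\varepsilon}$.

For $i=0$ there are no such experts. For the induction step, fix $t$. By (i) and the induction hypothesis, the experts with $h_k\le h+\delta'$ have weight at least $1/2$ at every grid time in $[t-\tau,t]$. For $s\in(t-\tau,t]$, let $g$ be the last grid time not after $s$. Lemma 1(b), (ii) and (iii) give
$$\bar Z(s,t)=\frac{\bar Z(g,t)}{\bar Z(g,s)}\ge C^{-1}n^{-2\varepsilon}e^{-(h+\delta')\mu(t-s)}.$$

Now consider the runs in which $\xi_{t+1}$ is a moderate expert with $h_k>h$. Those whose last switch lies in $(t-\tau,t]$ have posterior probability at most
$$\sum_{t-\tau<s\le t}\sigma\,\frac{n^\varepsilon e^{-h\mu(t-s)}}{\bar Z(s,t)}\le C\sigma\tau\,n^{3\varepsilon}e^{\delta'\mu\tau}=O(n^{-2\varepsilon}\ln n).$$
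Here we used $\sigma\tau=O(n^{-\gamma}\ln n)$ and $\delta'\mu\tau\le\varepsilon\ln n$.

For the remaining runs, Lemma 1(a,c) gives $\bar Z(t-\tau,t)\ge C^{-1}n^{-5}Z_{k^*}(t-\tau,t)$. By (iii), their posterior probability is at most
$$Cn^{5+2\varepsilon}e^{-\delta\mu\tau}=O(n^{-2+2\varepsilon}).$$
The two contributions sum to less than $n^{-\varepsilon}$, which completes the induction.

At $t=n$, the moderate experts with $h_k>1+2\delta$ therefore have expected weight $o(1)$. By (14), the moderate experts contribute at most $(1+2\delta+o(1))\mu$ to the risk. By (3) and (13), the others contribute $o(\mu)$. Since $\delta$ was arbitrary, the theorem follows. ∎

### 5.2 Consistency

Consistency of switching is due to [2]. We include the short argument for our setting, since it covers both priors.

**Proposition 7.** *For every $k$ and Lebesgue-almost every $\theta$ in model $k$, we have $q_n(k)\to1$ almost surely.*

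*Proof.* Under $P_{\rm sw}$ the run almost surely stabilises on some expert $\xi_\infty$. The sample mean then converges coordinatewise to a vector whose last nonzero coordinate has index $\xi_\infty$. So $\xi_\infty$ is a function of the data. Dominated convergence for conditional expectations gives $q_n(k)\to\mathbf 1\{\xi_\infty=k\}$, $P_{\rm sw}$-almost surely.

Some run that stabilises on $k$ has positive prior probability, and its law on outcomes is equivalent to the Bayesian marginal of model $k$. Hence $q_n(k)\to1$ almost surely under that marginal, which is the claim. ∎

### 5.3 A Lower Bound

The term $\ln\ln n$ in (5) is the necessary price of almost sure consistency. The argument goes back to Farrell's work on sequential tests [3].

**Proposition 8.** *Consider any rule for choosing weights such that $q_n(1)\to1$ almost surely for some $\theta$ in model 1. Then the supremum of $\operatorname{Risk}_n$ over the parameters of model 2 within distance one of $\theta$ is not $o((\ln\ln n)/n)$.*

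*Proof.* Suppose it is. Let $T$ be the first $n\ge n_0$ with $q_n(1)\le1/2$, where $n_0$ is so large that $P_\theta(T=\infty)\ge0.9$. Put $n_i=i!$. Let $P_i$ be the law obtained by changing $\theta_2$ to $d_i$, where $n_id_i^2/2=(\ln i)/4$.

On the first $n_{i-1}$ outcomes, the divergence between $P_i$ and $P_\theta$ tends to zero. So $P_i(T>n_{i-1})\ge0.8$ for large $i$. Under $P_i$, expert 1 has loss at least $d_i^2/2$, which is of order $(\ln\ln n_i)/n_i$. Our supposition therefore forces $P_i(T\le n_i)\to1$.

Thus the event $A_i=\{n_{i-1}<T\le n_i\}$ has $P_i(A_i)\ge1/2$ for large $i$. By data processing,
$$\frac{\ln i}4\ge\frac12\ln\frac1{P_\theta(A_i)}-\ln2,$$
so $P_\theta(A_i)\ge1/(4\sqrt i)$. This is impossible, because the events $A_i$ are disjoint. ∎

### 5.4 Selecting a Single Model

Our risk bounds apply to the averaged prediction and to a model drawn from $q_n$. For a deterministic choice, take the median $\hat k$ of $q_n$. The first term of $R_k$ increases with $k$ and the second decreases, so $R_{\hat k}\le2\sum_kq_n(k)R_k$. By (3) and (4), the median also satisfies (5). By Proposition 7 it is consistent.

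For a fixed list of $K$ experts the posterior mode has weight at least $1/K$, so it satisfies the risk bound of Theorem 3 with an extra factor $K$. We have not proved an optimal bound for the mode on growing lists.

## 6 Conclusion

We bounded the risk of the switch distribution at individual sample sizes by cutting and rerouting the runs of its HMM. For regular experts, the switch distribution matches the rate of the best model, which gives minimax rates for histograms and Gaussian sequences.

In the Gaussian case, the heavy prior gives a single method with three properties. It is almost surely consistent. It is asymptotically efficient at polynomial nonparametric rates. And it satisfies a uniform oracle inequality whose additive term $(\ln\ln n)/n$ has the smallest order that such consistency permits. In this setting, the reconciliation of AIC and BIC known for cumulative risk therefore extends to the risk at each sample size.
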